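\documentclass{article}

\usepackage{algorithm,algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\def\eps{\varepsilon}
\def\E{{\mathbb E}}
\def\M{{\cal M}}
\def\Pl{{\cal P}}
\def\F{{\cal F}}
\def\po{{\pi^\circ}}
\def\g{\gamma}
\def\G{\Gamma}
\def\dist{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\def\paradot#1{\vspace{1.3ex plus 0.6ex minus 0.6ex}\noindent{\bf\boldmath{#1.}}}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Total Boundedness Suffices for Optimistic Agents under Any Discounting
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every totally bounded class of stochastic environments and every
summable discount sequence, we define a deterministic optimistic agent
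that is asymptotically optimal with any prescribed probability below
one. The agent also satisfies finite error bounds for all accuracies at
once. For finite classes these bounds are optimal up to logarithmic
factors, and total boundedness cannot be replaced by a weaker metric
condition.
\end{abstract}

\section{Introduction}

How large can a class of environments be if one agent is to learn to act
optimally in all of them? For a deterministic agent this is a severe
demand, since it may make only finitely many errors of any given size.
It has to keep refining its knowledge forever, by experiments whose cost
tends to zero.

Sunehag and Hutter \cite{SH12} showed that optimism meets this demand
for finite classes and for certain compact ones. Their most general
theorem has four hypotheses. The discounting is geometric. The class is
compact for the total variation distance between entire infinite
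futures. The likelihood ratios of all members of the class converge
almost surely, outside a common null set. Finally, the agent is handed a
sequence of confidence radii that shrinks to zero and retains the true
environment with the desired probability.

We remove the first, third and fourth hypotheses and weaken the second.
Our agent works for every summable discount sequence, however fast or
irregularly the horizon grows. The class need only be totally bounded in
a smaller distance, which compares the values of the policies that are
optimal for some member. The guarantee is also quantitative. With
probability $1-z$, simultaneously for all $\eps$, the errors larger than
$\eps$ are confined to $\tilde O(N/\eps^2)$ half-lives of the discount,
where $N$ is the covering number of the class at a scale proportional to
$\eps$. Under geometric discounting we give a second version that only
requires the optimal action-value functions to be totally bounded.

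\paradot{Related work}
The optimistic framework of \cite{SH12} is developed further in
\cite{SH15}. The closest quantitative result is the MERL algorithm of
\cite{LHS13}. For geometric discounting and $N$ environments it makes
$\tilde O(N\eps^{-2}(1-\g)^{-3})$ errors of unnormalized size $\eps$,
which is optimal up to logarithms, and a variant handles compact
classes. MERL takes $\eps$ as an input and stops learning at that
accuracy, so it is not asymptotically optimal. We attain the same order
without knowing $\eps$. From MERL we take the idea of using the observed
return to settle a disagreement between a model that predicts a high
value and one that predicts a low value; see \cite{DLL09} for a
precursor. Bounds that hold for all $\eps$ at once were introduced for
episodic Markov Decision Processes (MDPs) in \cite{DLB17} under the name
Uniform-PAC, and \cite{HZG21} obtains them for linear models by keeping
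separate statistics for each accuracy level. We also use levels. Our
main addition is a rule for when one test may interrupt another, which
keeps both the number of tests and their total cost small for every
discount sequence.

A different line of work concerns countable classes. No deterministic
agent is asymptotically optimal in all computable environments
\cite{LH11}. Among randomized agents, Thompson sampling converges in
mean \cite{LLOH16}, and the agent of \cite{CCH19} converges almost
surely when the horizon is bounded. A model-free agent that is
asymptotically $\eps$-optimal is given in \cite{KL26}. These results are
not comparable with ours. They allow classes that are not totally
bounded, while we obtain pathwise convergence of a deterministic agent
for uncountable classes and unbounded horizons.

\paradot{Background}
At step $t$ the agent takes an action $a_t$ and receives an observation
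$o_t$ and a reward $r_t\in[0,1]$, each from a finite set. We write
$h_t=a_1o_1r_1\ldots a_to_tr_t$. An environment $\nu$ specifies a
distribution $\nu(o,r|h,a)$ for every history $h$ and action $a$. A
policy maps histories to actions, so all policies in this article are
deterministic. A discount sequence consists of numbers $\g_t\geq0$ with
$0<\G_t:=\sum_{i>t}\g_i<\infty$ for all $t\geq0$. It is geometric if
$\g_t=\g^t$ with $\g\in(0,1)$. Values are normalized to lie in $[0,1]$:
$$
  V^\pi_\nu(h_t):=\frac1{\G_t}\,\E^\pi_\nu\Big[\sum_{i>t}\g_ir_i\;\Big|\;h_t\Big],
  \qquad V^*_\nu(h_t):=\sup_\pi V^\pi_\nu(h_t).
$$
The expectation refers to the process started at $h_t$, so it is defined
for every history. The optimal action values are given by
$$
  \G_tQ^*_\nu(h_t,a):=\sum_{o,r}\nu(o,r|h_t,a)\big[\g_{t+1}r+\G_{t+1}V^*_\nu(h_taor)\big],
$$
and $V^*_\nu(h)=\max_aQ^*_\nu(h,a)$. Since $\G_t\to0$, telescoping gives
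for every policy $\pi$
\begin{equation}\label{eq:loss}
\begin{gathered}
  \G_t\big(V^*_\nu(h_t)-V^\pi_\nu(h_t)\big)=\E^\pi_\nu\Big[\sum_{i\geq t}\ell_i\;\Big|\;h_t\Big],\\
  \ell_i:=\G_i\big(V^*_\nu(h_i)-Q^*_\nu(h_i,a_{i+1})\big)\geq0 .
\end{gathered}
\end{equation}
Let $\sigma_\nu$ be the policy that maximizes $Q^*_\nu(h,\cdot)$, with
ties broken in a fixed order. By \eqref{eq:loss} it is optimal for $\nu$
after every history.

When $\pi$ runs in the true environment $\mu$, its {\em error} at time
$t$ is
$$
  \Delta_t:=V^*_\mu(h_t)-V^\pi_\mu(h_t).
$$
It is {\em asymptotically optimal} on the event that $\Delta_t\to0$. An
{\em epoch} is a maximal set of times $t$ sharing the same value of
$\lfloor\log_2(\G_0/\G_t)\rfloor$. Thus an epoch is one half-life of the
discount, and every epoch is finite. We call an epoch {\em $\eps$-bad}
if it contains a time $t$ with $\Delta_t>\eps$.

We use two classical inequalities. If a random variable $X$ takes values
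in an interval of length one, then
$\E e^{\lambda X}\leq e^{\lambda\E X+\lambda^2/8}$ \cite{Hoe63}. A
nonnegative supermartingale that starts at $1$ ever reaches $e^\Lambda$
with probability at most $e^{-\Lambda}$ \cite{Vil39}.

\paradot{Outline}
Section \ref{sec:env} defines the agent and proves asymptotic optimality
and the error bound. Section \ref{sec:q} treats classes described only
by their optimal action values. Section \ref{sec:lower} shows in what
sense the results are best possible.

\section{Totally Bounded Classes of Environments}\label{sec:env}

Fix a discount sequence and a class $\M$ of environments.

\begin{definition}[Value distance]
For $\nu,\nu'\in\M$ let
$$
  d(\nu,\nu'):=\sup_{\rho\in\M}\,\sup_h\big|V^{\sigma_\rho}_\nu(h)-V^{\sigma_\rho}_{\nu'}(h)\big|.
$$
Let $N(\delta)$ be the least number of sets of $d$-diameter at most
$\delta$ that cover $\M$. The class is totally bounded if
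$N(\delta)<\infty$ for every $\delta>0$.
\end{definition}

The distance $\tilde d(\nu,\nu')$ of \cite{SH12} is the supremum, over
histories and policies, of the total variation distance between the laws
of the infinite future. Normalized returns lie in $[0,1]$, so
$d\leq\tilde d$, and every class that is compact for $\tilde d$ is
totally bounded. The converse fails for basic examples, because
i.i.d.\ sequences with different laws are at $\tilde d$-distance one.

For instance, suppose that the one-step distributions of two
environments are everywhere within $\delta$ in total variation. Under
geometric discounting, a coupling gives $d\leq\delta/(1-\g)$. Hence the
class of all MDPs on a fixed finite state set is totally bounded. Under
arbitrary discounting the same holds for the MDPs whose state transition
probabilities are all at least some $c>0$. There each $\sigma_\rho$
depends only on the time and the state, so the two state distributions
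stay within $\delta/c$ of each other and $d\leq\delta+\delta/c$.

The agents for stochastic classes in \cite{SH12} choose the most
optimistic plausible environment anew at every step. With a growing
horizon this is unsafe, since many small gambles can add up to a large
loss.

\begin{proposition}[Stepwise optimism can fail]\label{prop:step}
Let $\g_t=1/(t(t+1))$. There are a $\tilde d$-compact class $\M$ and
$\mu\in\M$ with the following property. Suppose that at each step an
agent acts optimally for an environment of largest optimal value within
a subset of $\M$ that includes all environments of maximal likelihood.
Then in $\mu$, almost surely, $\Delta_t\geq1/16$ infinitely often.
\end{proposition}

\begin{proof}
Here $\G_{j-1}=1/j$. There are two actions, safe and risky. The reward
is $1/2$ except during spells. A step is free if it does not belong to a
spell that started earlier. The risky action at a free step $j$ starts a
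spell with probability $1/j$. The spell occupies steps $j,\ldots,2j-1$
and repeats its first reward throughout. This reward is $0$ in $\mu$.
The environment $\nu_j$ differs from $\mu$ only in that a spell starting
at step $j$ has reward $1$. Since $\tilde d(\mu,\nu_j)\leq1/j$, the
class $\{\mu,\nu_1,\nu_2,\ldots\}$ is compact.

Run the agent in $\mu$ and let $j$ be a free step. All $\nu_i$ with
$i\geq j$ have maximal likelihood, and
$V^*_{\nu_i}(h_{j-1})=\frac12+\frac j{4i^2}$. The other environments
have optimal value $\frac12$. So the agent selects $\nu_j$, and it takes
the risky action at every free step. A spell then starts in
$\{j,\ldots,2j-1\}$ with probability $1-\frac{j-1}{2j-1}\geq\frac12$,
and it lowers the normalized return by at least $\frac18$. Hence
$\Delta_{j-1}\geq1/16$, and there are infinitely many free steps.
\end{proof}

Our agent is closer in spirit to the conservative agent that \cite{SH12}
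uses for deterministic classes. It keeps a set $\Pl\subseteq\M$ of
plausible environments and follows the optimal policy of a {\em leader}
$\nu\in\Pl$. Its {\em doubt} at time $t$ is
\begin{equation}\label{eq:doubt}
  D:=\sup_{\rho\in\Pl}\,\max\big\{V^*_\rho(h_t)-V^*_\nu(h_t),\;\;
  V^*_\nu(h_t)-V^{\sigma_\nu}_\rho(h_t)\big\}\in[0,1].
\end{equation}
The first term is large if $\rho$ promises more than the leader. The
second is large if $\rho$ denies that the leader's policy will deliver
what the leader promises. In either case two plausible environments
disagree about the value of a policy that is optimal for one of them.
The agent then opens a {\em trial} of {\em size} $s=D$, in which it
follows that policy. A trial lasts until $\G_t$ has fallen by a factor
$64$. It is interrupted only if the doubt exceeds $8s$, and it is then
replaced by a larger trial. A {\em round} ends when a trial is completed
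without interruption. The set $\Pl$ changes only between rounds.

Evidence is recorded as follows. For each {\em level} $k\geq0$,
partition $\M$ into $N_k:=N(2^{-k-7})$ {\em cells} of diameter at most
$2^{-k-7}$. Every cell of every level has its own {\em account},
initially zero. Given the failure probability $z\in(0,1)$, the threshold
for level $k$ is
$$
  \Lambda_k:=\ln\frac{2(k+1)(k+2)}z,\qquad\text{so that}\qquad
  \Lambda_k>1,\quad\sum_{k\geq0}e^{-\Lambda_k}=\frac z2 .
$$
A trial of size $s$ has level $k$ if $2^{-k-1}<s\leq2^{-k}$. Suppose it
is opened at time $u$ with leader $\nu$ and {\em rival} $\nu'$, and
closed at time $v\geq u$. With $\sigma=\sigma_\nu$, define for
$\rho\in\M$
\begin{equation}\label{eq:Z}
  Z_\rho:=\frac1{\G_u}\sum_{i=u+1}^v\g_ir_i+\frac{\G_v}{\G_u}V^\sigma_\rho(h_v)-V^\sigma_\rho(h_u).
\end{equation}
{\em Closing} the trial means adding
\begin{equation}\label{eq:inc}
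  \frac s4\Big(-Z_\nu-\frac s{16}\Big)\qquad\text{and}\qquad
  \frac s4\Big(Z_{\nu'}-\frac s{16}\Big)
\end{equation}
to the accounts of the level $k$ cells of $\nu$ and of $\nu'$,
respectively. Low returns thus count against the leader and high returns
against the rival.

\begin{algorithm}[!ht]
\caption{Optimistic Agent ($\po$) for a Totally Bounded Class}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Totally bounded class $\M$, failure probability $z\in(0,1)$
\STATE $\Pl\leftarrow\M$; pick $\nu\in\Pl$; $s\leftarrow0$
\FOR{$t=0,1,2,\ldots$}
  \IF{a trial opened at time $u$ is running, $\G_t\leq\G_u/64$ and $D\leq8s$}
    \STATE Close the trial
    \STATE For all $k$, remove from $\Pl$ each level $k$ cell with account $\geq\Lambda_k$
    \STATE Start a new round: pick $\nu\in\Pl$; $s\leftarrow0$
  \ENDIF
  \WHILE{$D>8s$}
    \STATE Close the running trial, if there is one
    \STATE $s\leftarrow D$
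    \IF{some $\rho\in\Pl$ has $V^*_\rho(h_t)-V^*_\nu(h_t)>s/2$}
      \STATE $\nu'\leftarrow\nu$; $\nu\leftarrow\rho$
    \ELSE
      \STATE Pick $\nu'\in\Pl$ with $V^*_\nu(h_t)-V^{\sigma_\nu}_{\nu'}(h_t)>s/2$
    \ENDIF
    \STATE Open a trial of size $s$ with leader $\nu$ and rival $\nu'$
  \ENDWHILE
  \STATE Take $a_{t+1}=\sigma_\nu(h_t)$ and receive $o_{t+1}r_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, $D$ always denotes \eqref{eq:doubt} for the
current $\Pl$ and $\nu$. All choices are made by any fixed rule. If
$\Pl$ becomes empty, the agent opens no more trials and repeats a fixed
action. The inner loop terminates because $s\leq1$ is positive after one
pass and grows more than eightfold with each further pass. A trial may
be opened and closed at the same time. The trial {\em in force} at time
$t$, if any, is the one running when $a_{t+1}$ is chosen.

Whenever the agent acts on a leader, that leader's optimal value is
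within $8s$ of the largest one in $\Pl$. Lemma \ref{lem:few} below
implies that $s\to0$. The agent is therefore optimistic up to a
vanishing tolerance.

\begin{theorem}[Optimality, Totally Bounded Class]\label{thm:main}
Let the discount sequence be arbitrary, let $\M$ be totally bounded and
let $z\in(0,1)$. For every $\mu\in\M$, Algorithm \ref{alg} satisfies
with probability at least $1-z$
$$
  V^*_\mu(h_t)-V^\po_\mu(h_t)\;\to\;0\qquad\text{as }t\to\infty .
$$
\end{theorem}

Since epochs are finite, this is a consequence of the following bound.

\begin{theorem}[Finite error bound at all accuracies]\label{thm:bound}
There is an absolute constant $C$ such that, in the setting of Theorem
\ref{thm:main}, the following holds with probability at least $1-z$. For
all $\eps\in(0,1)$, the number of $\eps$-bad epochs is at most
$$
  C\,\frac{N(2^{-13}\eps)}{\eps^2}\,L\ln\frac Lz,
  \qquad\text{where } L:=\log_2\frac{128}\eps .
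$$
\end{theorem}

Under geometric discounting an epoch has at most $2/(1-\g)$ steps, and
an unnormalized error $\eps$ is a normalized error $\eps(1-\g)$. The
theorem then gives $\tilde O(N\eps^{-2}(1-\g)^{-3})$ errors, the order
obtained in \cite{LHS13} for a single $\eps$ fixed in advance.

The proof uses four lemmas. Let $\zeta\leq\infty$ be the time at which
$\mu$ is removed from $\Pl$. We write $\F_T$ for the $\sigma$-algebra of
the history up to a stopping time $T$, and set $\G_\infty=0$. For a
trial with leader $\nu$ and rival $\nu'$, put
$g(h):=V^{\sigma_\nu}_\nu(h)-V^{\sigma_\nu}_{\nu'}(h)$. If the trial has
size $s$ and is opened at time $u$, then
\begin{equation}\label{eq:open}
  g(h_u)>s/2 .
\end{equation}
In the second branch of the algorithm this is how the rival is chosen,
and such a rival exists because $D=s$. In the first branch it follows
from $V^{\sigma_\nu}_{\nu'}\leq V^*_{\nu'}$. The cells at the level of
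the trial have diameter less than $s/64$, so the leader and the rival
lie in different cells.

\begin{lemma}[The true environment is kept]\label{lem:keep}
$P(\zeta<\infty)\leq z/2$.
\end{lemma}

\begin{proof}
Fix $k$ and consider a trial that changes the account of the level $k$
cell of $\mu$. Condition on the history at its opening time $u$, which
determines $s$, $\nu$ and $\nu'$. The closing time $v$ is then a bounded
stopping time, because it is no later than the first $t$ with
$\G_t\leq\G_u/64$. The agent follows $\sigma=\sigma_\nu$ until $v$, and
$\sum_{i\leq t}\g_ir_i+\G_tV^\sigma_\mu(h_t)$ is a martingale under
$\sigma$. Hence $\E[Z_\mu|\F_u]=0$.

Let $\rho\in\{\nu,\nu'\}$ be the environment that shares its cell with
$\mu$. Then $|Z_\rho-Z_\mu|\leq2d(\rho,\mu)\leq s/32$. The first two
terms of \eqref{eq:Z} add up to a number in $[0,1]$, so given $\F_u$ the
variable $Z_\rho$ lies in an interval of length one. By Hoeffding's
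inequality the increment $I$ of the account satisfies
$$
  \E[e^I|\F_u]\leq\exp\Big(\frac s4\Big(\frac s{32}-\frac s{16}\Big)+\frac{s^2}{128}\Big)=1 .
$$
Each trial is closed before the next is opened. The exponential of the
account, indexed by trials, is therefore a supermartingale. It reaches
$e^{\Lambda_k}$ with probability at most $e^{-\Lambda_k}$, and we sum
over $k$.
\end{proof}

An interrupted trial can lower the accounts. The next lemma shows that
the larger trial which replaces it more than pays for this.

\begin{lemma}[Large trials are few]\label{lem:few}
For every $K\geq0$ and every sequence of observations and rewards, the
sizes of the trials of level at most $K$ satisfy
$$
  \sum s^2\;\leq\;B_K:=40\sum_{k\leq K}N_k\Lambda_k .
$$
\end{lemma}

\begin{proof}
Within a round, each trial is more than eight times as large as the
previous one. Sizes are at most one and every trial is closed in finite
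time, so every round that contains a trial comes to an end. Moreover,
the trials of a round have distinct levels. Hence an account changes at
most once per round, and it increases by at most $1/4$. Once a level $k$
account is at least $\Lambda_k$ at the end of a round, its cell is
removed and the account never changes again. So it never exceeds
$\Lambda_k+\frac14\leq\frac54\Lambda_k$.

The rewards cancel in $Z_{\nu'}-Z_\nu$. By \eqref{eq:open}, the two
increments \eqref{eq:inc} add up to
\begin{equation}\label{eq:gain}
  \frac s4\Big(g(h_u)-\frac{\G_v}{\G_u}g(h_v)-\frac s8\Big)
  \;\geq\;\frac{3s^2}{32}-\frac s4\,\frac{\G_v}{\G_u}\,g(h_v).
\end{equation}
The rival is still in $\Pl$ when the trial is closed, so $g(h_v)$ is at
most the doubt $D$ at that moment. If the trial ends the round, then
$D\leq8s$ and $\G_v/\G_u\leq1/64$, so the term subtracted on the right
of \eqref{eq:gain} is at most $s^2/32$. Otherwise the next trial has
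size $s'=D>8s$, and this term is at most $ss'/4\leq(s')^2/32$. In that
case we charge it to the next trial.

The trials of level at most $K$ form a final segment of each round. Each
of them gains $3s^2/32$, is charged at most $s^2/32$ by its predecessor,
and loses at most a further $s^2/32$ if it is last. After any number of
complete rounds, the accounts of level at most $K$ therefore total at
least $\sum s^2/32$. They also total at most
$\frac54\sum_{k\leq K}N_k\Lambda_k$.
\end{proof}

There can be very many small trials, since $N_k$ may grow arbitrarily
fast. The interruption rule spreads them out in time, which rules out
the failure in Proposition \ref{prop:step}.

\begin{lemma}[Small trials are cheap]\label{lem:cheap}
Let $x>0$ and $t\geq0$. Summing over the trials of size $s\leq x$ that
are closed after time $t$, with $u$ denoting the opening time, we have
$$
  \sum s\,\frac{\G_{\max\{u,t\}}}{\G_t}\;\leq\;\frac73\,x .
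$$
\end{lemma}

\begin{proof}
In one round, the sizes that are at most $x$ add up to at most
$\frac87x$. The trials in question belong to the round in progress when
$a_{t+1}$ is chosen, or to later rounds. A complete round lowers $\G$ by
a factor of at least $64$. So the weights $\G_{\max\{u,t\}}/\G_t$ in
these successive rounds are at most $1,1,64^{-1},64^{-2},\ldots$.
Finally, $\frac87(1+\frac{64}{63})<\frac73$.
\end{proof}

Fix $K\geq0$ and let $\eta:=2^{-K-1}$. Call a trial {\em large} if
$s>\eta$, that is, if its level is at most $K$. Let $\xi_u$ be the sum
of $s^2$ over the large trials opened at time $u$, increased by one if
$u=\zeta$. It is a function of $h_u$. Define
$$
  Y_t:=\sum_{u>t}\frac{\G_u}{\G_t}\,\xi_u,\qquad\Phi_t:=\E[Y_t|\F_t].
$$
Lemma \ref{lem:few}, and Lemma \ref{lem:cheap} with $x=1$, give
\begin{equation}\label{eq:xi}
  \sum_u\xi_u\leq B_K+1\qquad\text{and}\qquad0\leq Y_t\leq4 .
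\end{equation}

\begin{lemma}[Errors come from large trials]\label{lem:err}
If $t<\zeta$ and no large trial is in force at time $t$, then
$\Delta_t\leq38\eta+16\Phi_t/\eta$.
\end{lemma}

\begin{proof}
When the agent acts at a time $i<\zeta$, we have $\mu\in\Pl$ and
$D\leq8s$. Adding the two terms of \eqref{eq:doubt} for $\rho=\mu$ shows
that the current leader $\nu$ satisfies
\begin{equation}\label{eq:cert}
  V^*_\mu(h_i)-V^{\sigma_\nu}_\mu(h_i)\leq16s .
\end{equation}
Here $s=0$ if no trial is in force.

Let $\tau_0=t$, and let $\tau_1<\tau_2<\cdots$ be the later times at
which a trial is opened or closed, with $\tau_j=\infty$ once there are
no more. If $\zeta$ is finite, it is one of these times. For
$\tau_j<\zeta$, let $\nu_j$ and $s_j$ be the leader and the size when
the agent acts at time $\tau_j$. The agent agrees with $\sigma_{\nu_j}$
from $\tau_j$ until $\tau_{j+1}$. The losses $\ell_i$ in $\mu$ are
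nonnegative, so \eqref{eq:loss} for $\sigma_{\nu_j}$ and
\eqref{eq:cert} give
$$
  \E\Big[\sum_{\tau_j\leq i<\tau_{j+1}}\ell_i\;\Big|\;\F_{\tau_j}\Big]\leq16s_j\G_{\tau_j}
  \qquad\text{on }\{\tau_j<\zeta\}.
$$
Also by \eqref{eq:loss},
$\E[\sum_{i\geq\zeta}\ell_i|\F_\zeta]\leq\G_\zeta$. Applying
\eqref{eq:loss} to $\po$ at time $t$, we obtain
$$
  \Delta_t\leq\E\Big[16\sum_{j:\tau_j<\zeta}s_j\frac{\G_{\tau_j}}{\G_t}
  +\frac{\G_\zeta}{\G_t}\;\Big|\;\F_t\Big].
$$
The nonzero terms of the sum belong to distinct trials. By Lemma
\ref{lem:cheap}, those with $s_j\leq\eta$ contribute at most
$16\cdot\frac73\eta\leq38\eta$. The others belong to large trials opened
after $t$ and have $s_j\leq s_j^2/\eta$. Together with $\G_\zeta/\G_t$,
they contribute at most $16Y_t/\eta$.
\end{proof}

\begin{proof}{\bf (Theorems \ref{thm:main} and \ref{thm:bound})}
Keep $K$ fixed. We first bound how often $\Phi_t>\eta^2$. Let $T_1$ be
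the first such time, and let $T_{i+1}$ be the first such time with
$\G_t\leq\G_{T_i}/4$. These are stopping times, possibly infinite. Put
$$
  \phi_i:=\Phi_{T_i},\qquad
  X_i:=\sum_{T_i<u\leq T_{i+1}}\frac{\G_u}{\G_{T_i}}\,\xi_u,\qquad
  W_i:=X_i+\tfrac14\phi_{i+1},
$$
where $\phi_i=X_i=Y_{T_i}=0$ if $T_i=\infty$. By \eqref{eq:xi},
$W_i\in[0,5]$, and $W_i$ is $\F_{T_{i+1}}$-measurable. Since
$Y_{T_i}\leq X_i+\frac14Y_{T_{i+1}}$, we have
$\phi_i\leq\E[W_i|\F_{T_i}]$. The inequality $e^{-x}\leq1-x/2$ on
$[0,1]$ now gives
$$
  \E[e^{-W_i/5}|\F_{T_i}]\leq e^{-\phi_i/10}.
$$
Thus $\exp\sum_{i\leq n}(\phi_i/10-W_i/5)$ is a supermartingale. With
probability at least $1-e^{-\Lambda_K}$, for all $n$,
$$
  \sum_{i\leq n}\phi_i\;\leq\;2\sum_{i\leq n}W_i+10\Lambda_K
  \;\leq\;2(B_K+1)+\frac12\Big(\sum_{i\leq n}\phi_i+4\Big)+10\Lambda_K ,
$$
where the second step uses \eqref{eq:xi}. On this event
$\sum_i\phi_i\leq4B_K+8+20\Lambda_K\leq5B_K$, so at most $5B_K/\eta^2$
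of the $T_i$ are finite. Every $t$ with $\Phi_t>\eta^2$ satisfies
$\G_{T_i}/4<\G_t\leq\G_{T_i}$ for some $i$. Such times therefore lie in
at most $15B_K/\eta^2$ epochs.

By Lemma \ref{lem:few} there are at most $B_K/\eta^2$ large trials. A
trial opened at $u$ is in force only at times with
$\G_u/64<\G_t\leq\G_u$, and hence in at most seven epochs.

By Lemma \ref{lem:keep} and a union bound, with probability at least
$1-z$ we have $\zeta=\infty$ and the above event holds for every $K$.
Lemma \ref{lem:err} then shows that, for every $K$,
$$
  \Delta_t\leq54\eta\qquad\text{outside at most }22B_K/\eta^2\text{ epochs}.
$$
Given $\eps\in(0,1)$, choose $K$ with $\eps/128<\eta\leq\eps/64$. Then
$K+1<L$. For $k\leq K$ we have $N_k\leq N(2^{-13}\eps)$ and
$\Lambda_k\leq3\ln(L/z)$. Hence
$B_K\leq120\,N(2^{-13}\eps)\,L\ln(L/z)$, which proves Theorem
\ref{thm:bound} and with it Theorem \ref{thm:main}.
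\end{proof}

\section{Totally Bounded Classes of Value Functions}\label{sec:q}

Under geometric discounting the agent needs no model of the dynamics.
Let
$$
  d^*(\nu,\nu'):=\sup_{h,a}|Q^*_\nu(h,a)-Q^*_{\nu'}(h,a)|,
$$
and let $N^*(\delta)$ be the corresponding covering number. Total
boundedness for $d^*$ constrains the environments only through their
optimal action values. For example, fix a bounded feature map $\varphi$
with values in ${\mathbb R}^m$. The class of {\em all} environments with
$Q^*(h,a)=\langle\theta,\varphi(h,a)\rangle$ for some $\|\theta\|\leq1$
is totally bounded for $d^*$. So is the class of all environments whose
$Q^*$ depends on the history only through a given summary with finitely
many values, whether or not that summary is Markov.

\begin{definition}[Algorithm 2]
Algorithm 2 is obtained from Algorithm \ref{alg} by two changes. Every
value $V^\sigma_\rho(h)$ of a policy $\sigma$, including those in
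\eqref{eq:doubt} and \eqref{eq:Z}, is replaced by
$Q^*_\rho(h,\sigma(h))$. The level $k$ partition is replaced by a
smallest partition into cells of $d^*$-diameter at most
$(1-\g)2^{-k-7}$.
\end{definition}

\begin{theorem}[Optimality, Totally Bounded Action Values]\label{thm:q}
Let the discounting be geometric, let $\M$ be totally bounded for $d^*$
and let $\mu\in\M$. With probability at least $1-z$, Algorithm 2 is
asymptotically optimal and, for all $\eps\in(0,1)$, has at most
$$
  C\,\frac{N^*(2^{-13}(1-\g)^2\eps)}{(1-\g)^2\eps^2}\,L\ln\frac Lz,
  \qquad L:=\log_2\frac{128}{(1-\g)\eps},
$$
$\eps$-bad epochs.
\end{theorem}

\begin{proof}
The new quantities lie in $[0,1]$ and satisfy
$Q^*_\nu(h,\sigma_\nu(h))=V^*_\nu(h)$ and
$Q^*_\rho(h,\sigma(h))\leq V^*_\rho(h)$. So \eqref{eq:open} still holds
and leader and rival still lie in different cells. Lemmas \ref{lem:few}
and \ref{lem:cheap} hold with the same proofs.

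For Lemma \ref{lem:keep} we have to check the conditional means.
Consider a trial of size $s$ with policy $\sigma=\sigma_\nu$. Its cells
have $d^*$-diameter at most $\delta:=(1-\g)s/64$, so
$|Z_\rho-Z_\mu|\leq2\delta$ for $\rho$ in the cell of $\mu$. The
definition of $Q^*_\mu$ and optional stopping give
$$
  \E[Z_\mu|\F_u]=-\E\Big[\sum_{i=u+1}^v\g^{i-u}
  \big(V^*_\mu(h_i)-Q^*_\mu(h_i,\sigma(h_i))\big)\;\Big|\;\F_u\Big]\leq0 .
$$
If $\mu$ shares its cell with the rival, it follows that
$\E[Z_{\nu'}|\F_u]\leq2\delta\leq s/32$. If $\mu$ shares its cell with
the leader, then $V^*_\mu(h)-Q^*_\mu(h,\sigma(h))\leq2\delta$ for all
$h$, and
$$
  \E[-Z_\nu|\F_u]\leq2\delta+\frac{2\delta\g}{1-\g}=\frac s{32}.
$$
These are the bounds used in the proof of Lemma \ref{lem:keep}.

Finally, \eqref{eq:cert} now says that $\ell_i\leq16s\G_i$ at each time
$i<\zeta$, where $s$ is the current size. Suppose that $t<\zeta$ and
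that no large trial is in force at $t$. The times $i\in[t,\zeta)$ with
$s\leq\eta$ contribute at most $16\eta\G_t/(1-\g)$ to $\sum_i\ell_i$. A
large trial opened at $u\in(t,\zeta)$ contributes at most
$16s\G_u/(1-\g)$. The losses from $\zeta$ on have conditional mean at
most $\G_\zeta$. By \eqref{eq:loss},
$$
  (1-\g)\Delta_t\leq16\eta+16\Phi_t/\eta .
$$
This replaces Lemma \ref{lem:err}, and the proof of Theorem
\ref{thm:bound} applies with $(1-\g)\eps$ in place of $\eps$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We show that, for every discount sequence, there is little room to
improve the hypothesis, the probability or the error bound of Section
\ref{sec:env}. The first construction adapts the idea of \cite{LH11}
that a bad action may become good arbitrarily late. The quantitative
bound uses the change of measure argument familiar from bandits
\cite{MT04}. For geometric discounting, a lower bound of this kind is in
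\cite{LHS13}.

There are two actions, safe and risky, one observation, and rewards $0$
and $1$. Choose $0=t_0<t_1<\cdots$ with $\G_{t_n}\leq\G_{t_{n-1}}/2$,
and call the steps $t_{n-1}+1,\ldots,t_n$ {\em block} $n$. A sequence
$x=(x_n)_{n\geq1}$ in $[0,1]$ defines an environment $\nu_x$ as follows.
The first reward of block $n$ is a coin toss. Its mean is $1/2$ if the
first action of the block is safe, and $x_n$ if it is risky. This reward
is repeated for the rest of the block, whatever the agent does.

We need two facts. First, a block carries at least half of the discount
weight remaining at its start. So opening block $n$ with the worse
action gives
\begin{equation}\label{eq:wrong}
  \Delta_{t_{n-1}}\geq\tfrac12\big|x_n-\tfrac12\big| .
\end{equation}
Second, for every policy $\sigma$ and history $h$,
\begin{equation}\label{eq:lip}
  |V^\sigma_{\nu_x}(h)-V^\sigma_{\nu_y}(h)|\leq2\|x-y\|_\infty .
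\end{equation}
To see this, couple the future coins and number them $i=0,1,\ldots$. The
first mismatch occurs at coin $i$ with probability at most
$\|x-y\|_\infty$, and then the normalized returns differ by at most
$2^{-i}$.

\begin{theorem}[Total boundedness is the exact metric condition]\label{thm:iff}
Fix any discount sequence. For a nonempty metric space $\Theta$ the
following are equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ is totally bounded.
\item[(ii)] For every family of environments
$(\mu_\theta)_{\theta\in\Theta}$ with
$|V^\sigma_{\mu_\theta}(h)-V^\sigma_{\mu_{\theta'}}(h)|\leq\dist(\theta,\theta')$
for all $\sigma,h,\theta,\theta'$, and every $z\in(0,1)$, some policy is
asymptotically optimal with probability at least $1-z$ in each
$\mu_\theta$.
\end{enumerate}
Moreover, there is a class of two environments for which no policy is
asymptotically optimal with probability one in both.
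\end{theorem}

\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii). If (i) fails, there
are $\alpha\in(0,1]$ and points $\theta_0,\theta_1,\ldots$ at mutual
distance at least $2\alpha$. Let $\mu_\theta:=\nu_{x(\theta)}$ with
$$
  x_n(\theta):=\frac{1-\alpha}2+
  \max\big\{0,\;\alpha-\tfrac12\dist(\theta,\{\theta_1,\ldots,\theta_n\})\big\}.
$$
By \eqref{eq:lip} this family satisfies the condition in (ii). We have
$x_n(\theta_j)=(1+\alpha)/2$ if $1\leq j\leq n$, and
$x_n(\theta_j)=(1-\alpha)/2$ otherwise.

Fix a policy. Let $P_j$ be its law in $\mu_{\theta_j}$ and $p_j$ its
probability of being asymptotically optimal there. Let $E_j$ be the
event that all blocks $n\geq j$ are opened with the safe action. By
\eqref{eq:wrong}, $p_0\leq\lim_jP_0(E_j)$, and $p_j\leq1-P_j(E_j)$ for
$j\geq1$. The two environments behave identically along every history in
$E_j$, so $P_j(E_j)=P_0(E_j)$. Hence $p_0+\inf_{j\geq1}p_j\leq1$, and
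(ii) fails for every $z<1/2$.

For the last claim take the constant sequences $1/4$ and $3/4$. If a
policy is almost surely asymptotically optimal in the first environment,
then some $E_j$ has probability $q>0$ there. On $E_j$ fewer than $j$
risky coins are tossed, so $E_j$ has probability at least $3^{-j}q$ in
the second environment. By \eqref{eq:wrong} the policy fails there on
$E_j$.
\end{proof}

\begin{theorem}[Lower bound on the number of errors]\label{thm:lower}
Fix any discount sequence, $N\geq1$, $\eps\in(0,1/16]$ and
$z\in(0,1/4)$. There is a class of $N+1$ environments with the following
property. If a policy has at most $n$ $\eps$-bad epochs with probability
at least $1-z$ in each of them, then
$$
  n\;\geq\;\frac N{1536\,\eps^2}\ln\frac1{4z}.
$$
\end{theorem}

\begin{proof}
For $1\leq j\leq N$, let group $j$ consist of the blocks whose index is
congruent to $j$ modulo $N$. In environment $0$ the risky coin always
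has mean $\frac12-4\eps$. Environment $j$ differs from it in having mean
$\frac12+4\eps$ in group $j$. The times $t_0,t_1,\ldots$ lie in distinct
epochs, so by \eqref{eq:wrong} every wrongly opened block produces its
own $\eps$-bad epoch.

Let $C_j$ be the number of risky openings in group $j$, and let
$m:=\lfloor3n/N\rfloor$. In environment $0$ we have $\sum_jC_j\leq n$
with probability at least $3/4$, and then $C_j\leq m$ for at least two
thirds of the indices. So some $j$ has $P_0(C_j\leq m)\geq1/2$. In
environment $j$ the event $C_j\leq m$ entails infinitely many bad
epochs, so $P_j(C_j\leq m)\leq z$.

Draw the coins in advance, as one sequence for the safe action and one
for the risky action in each group. Whether $C_j\leq m$ is determined by
the first $m$ risky coins of group $j$ and the other sequences. The
relative entropy between the two laws of these coins is
$8m\eps\ln\frac{1+8\eps}{1-8\eps}\leq256m\eps^2$. By the data processing
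inequality it is at least
$\frac12\ln\frac1z-\ln2=\frac12\ln\frac1{4z}$. The claim follows from
$m\leq3n/N$.
\end{proof}

In \cite{SH12}, MDPs and partially observable MDPs (POMDPs) with a fixed
number of states are named as examples of compact classes. Neither class
is compact for $\tilde d$. We saw that Theorem \ref{thm:main} covers the
MDPs under geometric discounting. For POMDPs the conclusion itself
fails.

\begin{proposition}[Two hidden states]
Under geometric discounting and for $z<1/2$, no policy is asymptotically
optimal with probability at least $1-z$ in every POMDP with two states.
\end{proposition}

\begin{proof}
A hidden switch starts off, turns on with probability $\theta$ at each
step, and then stays on. The safe action pays a fair coin. The risky
action pays $1$ if the switch is on and $0$ otherwise. Fix a policy, let
$p_\theta$ be its probability of being asymptotically optimal, and let
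$E_T$ be the event that it takes no risky action after step $T$.

For $\theta=0$ each risky action causes an error of at least $(1-\g)/2$,
so $p_0\leq\lim_TP_0(E_T)$. For $\theta>0$ we have
$P_\theta(E_T)\geq(1-\theta)^TP_0(E_T)$. On $E_T$ the posterior
probability that the switch is on tends to one, and so does the optimal
value. The value of the policy is at most $(1-\g)/2+\g<1$ from time $T$
on. Hence $p_\theta\leq1-(1-\theta)^TP_0(E_T)$. Letting $\theta\to0$ and
then $T\to\infty$ gives $p_0+\inf_{\theta>0}p_\theta\leq1$.
\end{proof}

\section{Conclusions}

A deterministic agent that is optimistic up to a vanishing tolerance is
asymptotically optimal, with probability $1-z$, in every totally bounded
class and for every summable discount sequence. No weaker metric
condition suffices, and no deterministic agent can in general achieve
$z=0$. For finite classes, the error bound is optimal up to factors
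logarithmic in $1/\eps$. It remains open whether these factors are
needed when one agent has to serve all accuracies in an infinite class.
It is also open which individual classes, among those that are not
totally bounded, admit a deterministic asymptotically optimal agent.

\end{document}
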